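# Context Branching: How Much Context Specific Structure Can Backtracking Exploit?

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that backtracking search, once it may branch on contexts as well as on variables, is competitive with every subtraction-free way of exploiting context specific independence. Consider a Bayesian network whose CPTs are decision trees of arbitrary depth and total size $N$. If its network polynomial has a monotone arithmetic circuit of size $2^{N^{o(1)}}$, then one fixed search algorithm performs exact inference in time $2^{N^{o(1)}}$. This algorithm (1) finds its own dynamic ordering, without being given the circuit; (2) runs in polynomial space, with no cache; and (3) is at most quasipolynomially slower than any circuit that follows a static ordering. We also show that branching on contexts is necessary. There are strictly positive networks on $n$ variables that have polynomial size circuits, but on which Value Elimination needs time $2^{\Omega(\sqrt n)}$ under every dynamic variable ordering and with an unlimited cache.

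## 1 Introduction

Value Elimination (Bacchus, Dalmao, & Pitassi 2003) was proposed on the strength of an appealing argument. Context specific independence (CSI) appears only after variables have received values. Backtracking works with values, and can reorder the variables below each of them. Hence backtracking should be the right way to exploit CSI. That paper left two questions open: how much of the structure search can really exploit, and how to find a dynamic ordering that does so. We answer both, up to a subpolynomial factor in the exponent, for CPTs given as decision trees (Boutilier *et al.* 1996).

Earlier guarantees compare search with particular algorithms. Search with caching simulates tabular variable elimination and recursive conditioning, and dynamic orderings can make it exponentially faster (Bacchus, Dalmao, & Pitassi 2003; 2009). Under a fixed ordering and without zeros, search and elimination do the same work (Mateescu & Dechter 2005). These results do not cover elimination with rules or decision diagrams (Poole & Zhang 2003; Chavira & Darwiche 2007), or methods yet to be invented.

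Any method that only adds and multiplies the parameters, treating them as unknowns, traces out a monotone circuit for the network polynomial (Darwiche 2003). The smallest such circuit is therefore a natural benchmark. There are reasons to doubt that search can meet it. A circuit may guess how to decompose each assignment and check the guess later. On Boolean functions this makes d-DNNF exponentially more succinct than the traces of search (Beame *et al.* 2013). Moreover, for resolution it is NP-hard to find a nearly shortest proof (Atserias & Müller 2020).

We prove that search over variables does miss the benchmark exponentially, even with no zeros in the CPTs. We also prove that one further operation closes the exponential gap: branching on whether a node of a CPT tree is reached. This is a restricted form of the formula conditioning of (Gogate & Domingos 2010). They showed by example that conditioning on formulas can shrink the search space, observed that the benefit grows with clause length, and left better branching heuristics to future work. We know of no earlier bound for either kind of search in terms of the smallest monotone circuit for such a network.

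Section 2 presents the algorithm. Section 3 proves its guarantees, first against static orderings and then against all monotone circuits. Section 4 proves the lower bound for branching on variables.

## 2 Branching on Contexts

### 2.1 Networks and Circuits

A *network* consists of a set $V$ of finite valued variables, each with at least two values, and a collection of decision trees. An internal node tests a variable and has one child per value. No path tests a variable twice, and every variable is tested somewhere. Each leaf $u$ has its own parameter $\theta_u$. A Bayesian network with tree CPTs takes this form when each path is extended by a test of the CPT's own variable. A table is a complete tree. We write $N$ for the total number of nodes and $d$ for the maximum depth. Logarithms are base 2.

The network polynomial is

$$f=\sum_{x}\ \prod_{v\in V}\lambda_{v,x_v}\prod_{T}\theta_{T(x)},$$

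where $x$ ranges over complete assignments and $T(x)$ is the leaf of tree $T$ reached by $x$. Setting the indicators $\lambda$ to 0 or 1 gives the probability of any evidence.

A *monotone circuit* for the network has binary $+$ and $\times$ gates over the indicators, the parameters and nonnegative constants. We ask only that its output have the same monomials as $f$; the coefficients may differ. Its size $s$ counts all nodes, so $s\ge N/2$.

The *scope* of a gate is the set of variables whose indicators occur in its polynomial. A circuit is *static* if any two scopes are nested or disjoint. The jointree algorithm, recursive conditioning, and variable elimination with tables, trees or decision diagrams all produce static circuits.

A *context* is either a literal $v=a$ or a non-root tree node, which we treat as the partial assignment on the path leading to it. There are at most $2N$ contexts. Two partial assignments *conflict* if they give different values to some variable.

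### 2.2 The Algorithm

Assigning a variable contracts the tests of that variable in every tree. The other variables are *free*. Free variables tested in the same remaining tree are joined, and this divides a subproblem into *components*. A connected subproblem can be split by two kinds of *branching*.

- **On a variable.** There is one child for each of its values.
- **On a non-root internal node $u$ of a remaining tree.** One child assigns the context $u$. The other *prunes* $u$, replacing its subtree by a leaf of value 0. This records $u$ as a nogood.

In both cases the value of the subproblem is the sum of the values of its children. To choose a branching we use lookahead. Unit propagation prefers a variable for which all values but one are immediately resolved. We prefer a branching for which all children but one can be resolved with a smaller budget $r$. This recursion is adapted from (Ehrenfeucht & Haussler 1989); see also (Beame & Pitassi 1996; Kullmann 1999).

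```
Context-BT(σ, r)
1.   if σ has no free variable, return its value
2.   if σ has more than one component
3.      return the product of Context-BT(τ, r) over its components τ
4.   if r > 0
5.      foreach branching σ1, ..., σm of σ
6.         foreach i: z[i] = Context-BT(σi, r-1)
7.         if at most one z[i] is FAIL
8.            recompute that z[i], if any, as Context-BT(σi, r)
9.            return z[1] + ... + z[m]
10.  return FAIL
```

Trees reduced to a leaf, and indicators of assigned variables, are multiplied in as constants. A sum or product containing FAIL is FAIL. We run the procedure with $r=1,2,\ldots$ until it succeeds. **Var-BT** is the same procedure restricted to branchings on variables.

PROPOSITION 1 *A call with budget $r\ge1$ returns FAIL or the exact value, in time $N^{O(r)}$ and polynomial space.*

*Proof.* Exactness holds by induction. The number of free variables plus internal nodes is at most $2N$. It decreases at every branching and is additive over components. Hence the recursion has depth $O(N)$, and a call generates $O(N)$ calls with the same budget. Each of these makes $O(N)$ calls with budget $r-1$. ∎

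## 3 Performance Guarantees

Put $c=3$ for Context-BT and $c=2d$ for Var-BT.

THEOREM 1 *If a network has a monotone circuit of size $s$, then the search succeeds with a budget $r$ satisfying*

$$\log r=O\Big((\log N)^{3/4}+\sqrt{\log N\cdot\log(c\log s)}\Big).$$

*In particular, if $s\le 2^{N^{\delta}}$ then Context-BT runs in time $2^{N^{O(\sqrt\delta)+o(1)}}$, whatever the depth of the trees.*

The calls that contribute to the answer themselves form a monotone circuit. So a family of networks has monotone circuits of size $2^{N^{o(1)}}$ *if and only if* Context-BT solves it in time $2^{N^{o(1)}}$.

THEOREM 2 *If a network has a static monotone circuit of size $s$, then the search succeeds with budget $O(c\log^2 s\log^2N)$. Thus Context-BT runs in time $2^{O(\log^2s\,\log^3N)}$.*

### 3.1 A Game Against the Search

We analyze failing calls by a game in the style of (Pudlák & Impagliazzo 2000). A call with $r\ge 1$ is *stuck* if it reaches line 10. Its subproblem is then connected, and every branching has at least two children that fail with budget $r-1$. Any failing call with $r\ge1$ leads, through lines 3 and 8, to a stuck call with the same budget. When we pass to a component, we regard the variables of the other components as assigned arbitrarily. A subproblem is thus described by a partial assignment $\rho$ and a set of pruned nodes.

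A context is *live* if it is consistent with $\rho$, mentions a free variable, and has no pruned proper ancestor. A context that stops being live never becomes live again. At a stuck call the following live contexts are *available*:

- for each free variable, two of its literals whose children fail with budget $r-1$;
- for Context-BT, every non-root internal node of a remaining tree.

To *play* an available context is to assign it and proceed to a stuck call with budget $r-1$. This is possible whenever $r\ge2$. If the initial call fails with budget $r$, we therefore meet $r$ stuck calls however we play. To prove the theorems it suffices to give a strategy that meets few stuck calls.

All paths below lie in the *conflict graph*, whose vertices are the contexts and whose edges join conflicting pairs. We write $\Gamma(X)$ for the set of contexts that conflict with some member of $X$. Two facts hold at every stuck call.

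**(P1)** *The live contexts induce a connected graph.* The literals of a free variable are mutually adjacent. A live context is adjacent to a literal of each of its free variables. Finally, each variable tested in a remaining tree shares a live context with the variable at its root.

**(P2)** *For each live $t$ there are at most $c$ available contexts such that any live context conflicting with $t$ conflicts with one of them. Each is an ancestor of $t$ or a literal on a free variable of $t$.*

To see this, note that live contexts can conflict only on free variables, and that a context mentioning a free variable $v$ conflicts with one of the two available literals on $v$. This settles Var-BT, and the case where $t$ is a literal. Otherwise let $v$ be the last free variable on the path to $t$. Take the two literals on $v$, together with the ancestor of $t$ that tests $v$ unless it is the root of the remaining tree.

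### 3.2 What a Circuit Provides

A *cut* is a pair $g=(S,\alpha)$, where $S\subseteq V$ and $\alpha$ is a partial assignment. Its *sides* are $S$ and $V\setminus S$. A context *refutes* $g$ if it conflicts with $\alpha$, or if it mentions variables outside $\operatorname{dom}\alpha$ on both sides. The cut is *valid* for a complete assignment $x$ if no context true in $x$ refutes it. Since literals are contexts, validity implies $\alpha\subseteq x$. The definition gives:

**(P3)** *If two contexts conflict on $v$ and neither refutes $g$, then $v\notin\operatorname{dom}\alpha$, and all their variables outside $\operatorname{dom}\alpha$ lie on the side of $v$.* Hence a path with no refuter of $g$ stays on one side.

The next lemma is a form of the parse tree and rectangle method (Jerrum & Snir 1982; Bova *et al.* 2016). It is the only place where the circuit is used.

LEMMA 1 *There is a set $\mathcal G$ of at most $s$ cuts with the following property. For every $x$ and every $U\subseteq V$ with $|U|\ge2$, some $(S,\alpha)\in\mathcal G$ is valid for $x$ and has $|U|/3\le|S\cap U|\le2|U|/3$. If the circuit is static, $S$ can be chosen to depend only on $U$.*

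*Proof.* A parse tree keeps both inputs of each product and one input of each sum, and avoids zero constants. Every $x$ has a parse tree that produces its monomial.

For a gate $g$ that occurs in a parse tree, let $I$ be its set of monomials. Let $O$ be the set of monomials $\nu$ such that $\mu\nu$ is a monomial of $f$ for all $\mu\in I$. Let $R$ be the set of assignments whose monomials lie in $I\cdot O$. Subtrees of parse trees can be exchanged, so $R$ contains every $x$ whose parse tree uses $g$. All members of $I$ have indicators for the same set $S$ of variables. Let $\alpha$ be the partial assignment common to all members of $R$.

We claim that $(S,\alpha)$ is valid for each $x\in R$. Write the monomial of $x$ as $\mu\nu$. Suppose that $\theta_{T(x)}$ occurs in $\mu$, and that the path to $T(x)$ tests $v\notin S$. For every $\nu'\in O$, the monomial $\mu\nu'$ of $f$ contains $\theta_{T(x)}$, so $\nu'$ contains $\lambda_{v,x_v}$. Hence $v\in\operatorname{dom}\alpha$. The case where $\theta_{T(x)}$ occurs in $\nu$ is symmetric. This proves the claim.

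Now descend a parse tree of $x$, at each product taking the input whose scope contains more of $U$. The first gate with $|S\cap U|\le2|U|/3$ gives the required cut. In a static circuit, the nonempty scopes of any parse tree form a maximal laminar family on $V$. This family is therefore the same for all $x$, and so is the descent. ∎

We add to $\mathcal G$ the cut $(\emptyset,t)$ for every context $t$. Its refuters are exactly $\Gamma(t)$. Now $|\mathcal G|\le5s$.

### 3.3 Static Orderings

*Proof of Theorem 2.* Let $U$ be the set of free variables, with $|U|\ge2$, and take $S$ from Lemma 1. Let $\mathcal F$ be the set of live contexts with free variables on both sides of $S$. This set only shrinks as we play. Choose $J=O(\log s)$ with $(3/4)^J<1/(5s)$, and put $\varepsilon=1/(2(c+4)J^2)$.

We claim that while $\mathcal F\ne\emptyset$, some available context conflicts with at least $\varepsilon|\mathcal F|$ of its members. Suppose not. By (P2), each live context conflicts with less than a $c\varepsilon$ fraction of $\mathcal F$. Each free variable is mentioned by less than a $2\varepsilon$ fraction.

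For each member of $\mathcal F$ designate a *pair* of its free variables, one on each side. Draw $t_1,\ldots,t_J$ from $\mathcal F$ uniformly and independently. With positive probability no two conflict and none mentions a variable of another's pair. Fix such a draw, and an assignment that makes every $t_i$ true. Independently, with probability $1/2$, change each of the $2J$ designated variables to a fixed other value. Call the result $x$.

Consider a cut $(S,\alpha)$. If $\alpha$ mentions a variable of the $i$'th pair, then $x$ disagrees with $\alpha$ there with probability at least $1/2$. Otherwise $t_i$ refutes the cut, and $t_i$ is true in $x$ with probability $1/4$. These events are independent across $i$, so the cut is valid with probability at most $(3/4)^J$. Thus some $x$ has no valid cut $(S,\alpha)$ in $\mathcal G$, contradicting Lemma 1.

Playing the contexts supplied by the claim empties $\mathcal F$ in $O(\varepsilon^{-1}\log N)$ plays. A stuck subproblem is connected, so its free variables then lie on one side of $S$. Their number has dropped by a third. After $O(\log N)$ repetitions at most one is left. ∎

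### 3.4 Weights and Flows

A general circuit uses different cuts for different assignments, so there is no single $S$ to aim for. Instead we trap all connections between two large sets of variables in a *window* of contexts, and repeatedly narrow it. We use the parameters

$$q=\lceil\sqrt{\log 8N}\rceil,\qquad k=8cq4^q\ln(20s)+1,\qquad \kappa=3000\,k\log^2N,$$

$$h=\lceil\sqrt{\log N/\log\kappa}\rceil,\qquad \beta=(4N)^{1/h},\qquad \gamma=\kappa^h\ln(5s),$$

$$L=16\gamma\log N,\qquad \Delta=12\beta L,\qquad E=\lceil32\Delta\log N\rceil .$$

In each *round* we place nonnegative weights $w$, of total at most $\kappa^h$, on available contexts. We then play one context, chosen by multiplicative weights.

LEMMA 2 *The plays can be chosen so that, after every round, each $g\in\mathcal G$ that no played context refutes has total weight at most $\gamma$ on its refuters, summed over all rounds.*

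*Proof.* Let $\Phi$ be the sum, over these cuts, of $\exp(\text{weight on refuters}/\kappa^h)$. Initially $\Phi\le5s$. Choose an available context at random, giving each $m$ probability at least $w(m)/\kappa^h$. If the refuters of $g$ receive weight $y\kappa^h$ in this round, then the term of $g$ is multiplied in expectation by at most $(1-y)e^y\le1$. So some play does not increase $\Phi$. ∎

Played contexts are true under $\rho$. Hence:

**(W1)** The total weight on $\Gamma(t)$ is at most $\gamma$ for every live $t$.

**(W2)** The total weight on the refuters of $g\in\mathcal G$ is at most $\gamma$ whenever $g$ is valid for some extension of $\rho$.

Rounds are grouped into *phases* of $E$ rounds. A phase has a fixed *window* $W$ of contexts that are live at its start. The window is *closed*: with each $t$ it contains the live ancestors of $t$ and all literals on the free variables of $t$. Weight is placed only in $W$, and $\ell(m)$ denotes the weight placed on $m$ so far in the phase.

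A *flow* $F$ gives nonnegative weights to induced paths within $W$, subject to two constraints.

**(F1)** For each available $m\in W$, the paths having a live vertex in $\Gamma(m)$ weigh at most 1.

**(F2)** For each $m\in W$ that is no longer live, the paths through $m$ weigh at most $\ell(m)/\gamma$.

Its value $|F|$ is its total weight.

LEMMA 3 *For every flow there is a complete assignment $x\supseteq\rho$ such that, for every $g\in\mathcal G$ valid for $x$, the paths containing a refuter of $g$ weigh at most $k$.*

*Proof.* By (F2) and (W2), the paths containing a non-live refuter of a valid cut weigh at most 1. Call $g$ *heavy* if the paths containing a live refuter of $g$ weigh at least $k-1$. It suffices to find an $x\supseteq\rho$ for which no heavy cut is valid.

Say that a path *opposes* $t$ if one of its live vertices conflicts with $t$. By (P2), closure and (F1), the paths opposing any live $t\in W$ weigh at most $c$. Also, a path with a live vertex opposes an available literal, so it weighs at most 1.

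Sample each path $P$ that has a live vertex independently, with probability $F(P)/(c2^q)$. A given live $t\in W$ is opposed by $q$ or more sampled paths with probability at most $2^{-q^2}\le1/(8N)$. By the Chernoff bound, a given heavy cut has live refuters on fewer than $4q2^q\ln(20s)$ sampled paths with probability at most $1/(20s)$. Fix a sample in which none of these events occurs.

For each pair of sampled paths, toss a fair coin to choose a winner. For each sampled path, toss a coin to choose its odd or its even positions. *Select* a live vertex $t$ on $P$ if it has the chosen parity and $P$ beats every other sampled path that opposes $t$.

Selected vertices do not conflict. Two on the same induced path are not consecutive. Two conflicting vertices on different paths would require each path to beat the other. So some $x\supseteq\rho$ makes all selected vertices true.

For a heavy $g$, fix one live refuter on each sampled path that has one. Each is selected on its path with probability at least $2^{-q}$. Each of these events shares coins with at most $q-1$ of the others, so at least $4\cdot2^q\ln(20s)$ of them are mutually independent. The probability that none occurs is at most $(20s)^{-4}$. A union bound over $\mathcal G$ completes the proof. ∎

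The weights of round $j$ will come from the dual of a maximum flow problem. The dual has nonnegative variables $w_j(m)$ for (F1) and $z_j(m)$ for (F2). Their *cost* is

$$\sum_m w_j(m)+\sum_m \ell(m)z_j(m)/\gamma .$$

They give a path $P$ the *length*

$$w_j\big(\Gamma(\text{live vertices of }P)\big)+z_j(\text{non-live vertices of }P).$$

For distinct $t,t'\in W$, let $\delta_j(t,t')$ be the minimum of 1 and the least length of a path between them in $W$. Put $\delta_j(t,t)=0$. Length is monotone and subadditive in the vertex set. So induced paths attain the minimum, and $\delta_j$ is a pseudometric. Let $\delta=\sum_j\delta_j$ over the rounds of the phase.

### 3.5 Narrowing the Window

The next two lemmas are the heart of the proof. A phase in which the dual cost is at most $a$ produces a window that is $\beta$ times smaller, across which every flow is at most $\kappa a$.

LEMMA 4 *Suppose every round of a phase has cost at most $a\le\kappa^h$, and $A,B\subseteq W$ are nonempty with $\delta(A,B)\ge\Delta$. At the end of the phase there are a closed window $W'\subseteq W$ of live contexts and disjoint sets $A',B'\subseteq W'$ such that:*

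1. *$|W'|\le|W|/\beta$;*
2. *every path of live contexts in $W$ from $A$ to $B$ contains a path in $W'$ from $A'$ to $B'$;*
3. *every path $P$ in $W'$ from $A'$ to $B'$ has $\ell(\Gamma(P))\ge L$;*
4. *$\ell(\Gamma(W'))\le500La\log N$.*

*Proof.* A path $P$ that is live at the end was live throughout the phase. Its ends are therefore at $\delta$-distance at most $\ell(\Gamma(P))$. By (W1), adjacent live members of $W$ are within distance $2\gamma$. Live members that share a free variable are adjacent or have a common neighbouring literal, so they are within $3\gamma$.

Let $z(m)=\sum_jz_j(m)$. Once $m$ is not live, $\ell(m)$ stops changing. Hence

$$\sum_m\ell(m)\le Ea,\qquad\sum_m\ell(m)z(m)\le\gamma Ea.\tag{1}$$

If $m\in W$ is adjacent to a live $t\in W$, then

$$\delta(m,t)\le3\gamma+z(m).\tag{2}$$

To see this, sum the lengths of the edge $mt$ over the rounds. The vertex $t$ contributes at most $\gamma$. While $m$ is live it contributes at most $2\gamma$: at most $\gamma$ before its last live round, by (W1), and at most $a\le\gamma$ in that round. Afterwards it contributes $z(m)$.

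Put $\varphi(t)=\delta(A,t)$, and choose $\xi$ uniformly from $[0,\Delta-L]$. Let $W'$ be the closure of the set of live $t\in W$ with $\varphi(t)\in[\xi-2\gamma,\ \xi+L+2\gamma]$. Let $A'$ be the part of $W'$ with $\varphi\le\xi$, and $B'$ the part with $\varphi\ge\xi+L$. The distance bounds above give properties 2 and 3. They also give

$$\varphi(W')\subseteq[\xi-5\gamma,\ \xi+L+5\gamma].$$

Since $L\ge16\gamma$ and $\Delta\ge2L$, a given context lies in $W'$ with probability at most $4L/\Delta=1/(3\beta)$. By (2), a given $m\in W$ lies in $\Gamma(W')$ with probability at most

$$\frac{L+16\gamma+2z(m)}{\Delta-L}\le\frac{4(L+z(m))}{\Delta}.$$

By (1), the expectation of $\ell(\Gamma(W'))$ is at most $4(L+\gamma)Ea/\Delta\le165La\log N$. Markov's inequality shows that properties 1 and 4 hold together with probability at least $1/3$. ∎

LEMMA 5 *At every round of the next phase, with window $W'$, every flow on paths from $A'$ to $B'$ has value at most $\kappa a$.*

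*Proof.* In this proof $\ell$ denotes the weights of the completed phase. Given a flow $F$, take $x$ from Lemma 3.

Build a binary tree with root $V$. A node $U$ with $|U|\ge2$ receives a cut $(S,\alpha)$ from Lemma 1 that is valid for $x$, and has children $U\cap S$ and $U\setminus S$. A leaf $\{v\}$ receives the cut $(\emptyset,v=x_v)$, which is also valid for $x$. Every branch has at most $3\log N$ nodes.

Send each path of the flow, and each context $m\in\Gamma(W')$, down this tree. An object stops at a leaf, or at a node whose cut it refutes. A path refutes a cut if one of its vertices does. Otherwise the object moves to $U\cap S$ if all its variables outside $\operatorname{dom}\alpha$ lie in $S$, and to $U\setminus S$ if not.

Suppose $m$ conflicts on $v$ with a vertex of $P$. By (P3), $m$ and $P$ both follow the branch towards $\{v\}$ until one of them refutes the current cut. This happens at the leaf at the latest, since one of them disagrees with $x_v$. So there is a node visited by both whose cut one of them refutes.

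At any node, the refuting paths have flow at most $k$, by Lemma 3. The refuting contexts have $\ell$-weight at most $\gamma$, by (W2). Charge the pair $(P,m)$ to $m$ if $P$ is the refuter, and to $P$ otherwise. Using property 3 of Lemma 4, we obtain

$$L|F|\ \le\ \sum_PF(P)\,\ell(\Gamma(P))\ \le\ 3\log N\,\big(k\,\ell(\Gamma(W'))+\gamma|F|\big).$$

Now $3\gamma\log N\le L/2$, so property 4 gives $|F|\le3000\,ka\log^2N=\kappa a$. ∎

### 3.6 Proof of Theorem 1

Let $U$ be the current set of free variables, and suppose $|U|\ge12$. We show that within $h$ phases at least $|U|/16$ of them become assigned.

**Phase 0.** The window $W_0$ consists of all live contexts. Represent each variable of $U$ by one of its literals. In each round, maximize the flow on paths between ordered pairs of distinct representatives. Impose the extra constraint that each pair carries at most $9k/|U|^2$.

Apply Lemma 3 to an optimal flow, and Lemma 1 to the resulting $x$ and to $U$. The cut obtained separates at least $\frac49|U|^2$ ordered pairs. By (P3), every path between a separated pair contains a refuter, so these pairs carry at most $k$ in total. The other pairs carry at most $5k$. Hence the optimum is at most $6k\le\kappa$.

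Linear programming duality gives $w_j$ and $z_j$ of cost at most $\kappa$. It also gives multipliers $y(u,u')\ge0$ for the extra constraints, with

$$\sum y\le\tfrac23|U|^2,\qquad\delta_j(u,u')+y(u,u')\ge1\quad(u\ne u').$$

We place the weights $w_j$. The average of $\delta_j$ over $U\times U$ is at least $1/3-1/|U|\ge1/4$. At the end of the phase, therefore, $\delta\le E$ and its average over $U\times U$ is at least $E/4$.

We now find two large sets at distance $\Delta$, by the ball growing argument of (Leighton & Rao 1999). By the triangle inequality, every point has average distance at least $E/8$ to $U$. So at least $|U|/16$ points are at distance $E/16$ or more from it.

Repeatedly pick a remaining point as a centre. Take the least integer $i\ge0$ such that, among the remaining points, the ball of radius $(i+1)\Delta$ is at most twice as large as the ball of radius $i\Delta$. Record the smaller ball as a cluster and delete the larger. The clusters cover at least half of $U$ and are more than $\Delta$ apart. Each has radius at most $\Delta\log N\le E/32$.

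If some cluster has at least $|U|/16$ points, call it $A_0$, and let $B_0$ be the points at distance at least $E/16$ from its centre. Otherwise let $A_0$ be a union of clusters of total size between $|U|/16$ and $|U|/8$, and let $B_0$ be the union of the other clusters. In both cases

$$|A_0|,|B_0|\ge|U|/16,\qquad\delta(A_0,B_0)\ge\Delta .$$

Lemma 4, with $a=\kappa$, gives $W_1,A_1,B_1$.

**Phase $i$, for $1\le i<h$.** We stop if $W_i$ has no path of live contexts from $A_i$ to $B_i$. Otherwise, in each round we maximize the flow from $A_i$ to $B_i$ in $W_i$. By Lemma 5 and induction, its value is at most $\kappa^{i+1}\le\kappa^h$. An optimal dual solution has at most this cost and has $\delta_j(A_i,B_i)=1$. We place its weights $w_j$. At the end of the phase $\delta(A_i,B_i)\ge E\ge\Delta$, and Lemma 4 gives $W_{i+1},A_{i+1},B_{i+1}$.

If all $h$ phases are played, then $|W_h|\le2N/\beta^h<1$, so $W_h$ is empty. Whether or not we stopped early, property 2 of Lemma 4 shows that no path of live contexts joins $A_0$ to $B_0$. By (P1), one of these two sets has no live member. All of its variables, at least $|U|/16$ of them, have been assigned.

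**Counting the plays.** After $O(\log N)$ repetitions fewer than 12 variables are free, and every further play assigns at least one. The number of stuck calls is therefore

$$O(hE\log N)=\kappa^{h+O(1)}\beta .$$

If $\kappa\le N$, our choice of $h$ makes this $2^{O(\sqrt{\log N\log\kappa})}$. If $\kappa>N$, the same bound holds because no game has more than $N$ stuck calls. Finally, $\log\kappa=O(\sqrt{\log N}+\log(c\log s))$. This gives the stated budget, and Proposition 1 gives the running time. ∎

## 4 Branching on Variables can be Exponentially Worse

The guarantee for Var-BT deteriorates with the depth of the trees. We show that no cache and no ordering heuristic can repair this.

A *search graph* is a DAG in which each node has a set of variables, its scope, and represents a function of them. There are three kinds of node.

- A leaf has empty scope and represents a constant.
- A product node multiplies children whose scopes partition its own.
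- A decision node tests a variable $v$ of its scope. For each value it represents a constant times the function of a child, whose scope is the same with $v$ removed.

Backtracking over the network's variables, with components and caching, traces out a search graph for the joint probability with the evidence fixed (Huang & Darwiche 2007). In Value Elimination, a cached factor is a decision node whose scope is the factor's subsumed set. Search graphs allow any dynamic ordering and the merging of equivalent values. They also allow a cache hit whenever two subproblems represent proportional functions.

THEOREM 3 *For every $M\ge13$ there is a Bayesian network with $\Theta(M^2)$ binary variables and tree CPTs, with $N=O(M^3)$ and $d=O(M)$, that has a monotone circuit of size $M^{O(1)}$. For suitable strictly positive parameters and evidence, every search graph for it has at least $2^{\lfloor M/6\rfloor}$ nodes.*

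The idea is to let an undefeated player in a tournament decide which variables interact. A circuit can guess that player, but search must pay to find it. The selector is the sink function of (Chattopadhyay, Mande, & Sherif 2020). Making incompatible orderings depend on a hidden condition goes back to (Bollig & Wegener 1998). The new difficulty is that the small circuit must account for every leaf of every tree.

*Proof.* **The network.** There are $M$ players. For $a<b$, the variable $x_{ab}$ is 1 if $b$ beats $a$, and 0 if $a$ beats $b$. *Column* $b$ consists of the games $x_{ab}$ with $a<b$. There are also variables $y_1,\ldots,y_M$. The $x$'s and $y$'s have no parents. Let $K_j$ be 1 if player $j$ wins all its games and 0 otherwise, with $j$ read modulo $M$.

Each pair $a<b$ has two further variables. The variable $o_{ab}$ has parents $x_{ab}$ and $y_b$. The CPT of $e_{ab}$ tests the games of player $a+b$ in increasing order of opponent, and exits at the first loss. If there is no loss, it tests $y_a$ and $y_b$.

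**A small circuit.** Let $c_b$ be the player among $1,\ldots,b$ who wins all its games within that group, or $\bot$ if there is none. Put $c_0=\bot$. A tree that follows player $j$ reads column $j$, and then one game in each later column. It reaches column $b>j$ exactly when $c_{b-1}=j$.

Given $c_{b-1}$, two things therefore determine both $c_b$ and all exits taken in column $b$: the first loss of $b$ in that column, and the game between $c_{b-1}$ and $b$ if $c_{b-1}\ne\bot$.

Let $G_b(y_b,c_{b-1},c_b)$ be the sum, over outcomes of column $b$ that lead from $c_{b-1}$ to $c_b$, of the product of the following:

- the indicators and priors of $y_b$ and of the games in the column;
- the CPTs of the $o_{ab}$, and of those $e$ variables whose trees exit in this column, each summed against its own indicators.

Split this sum into the $O(M)$ cases just described. In each case the remaining games are summed independently, so $G_b$ has a monotone circuit of polynomial size. Let $H_{ab}(y_a,y_b)$ be the contribution of $e_{ab}$ when its tree does not exit at a loss. Then

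$$f=\sum_{j\in\{\bot,1,\ldots,M\}}\ \sum_{y,\ c:\,c_M=j}\ \prod_bG_b(y_b,c_{b-1},c_b)\prod_{a<b,\ a+b\equiv j}H_{ab}(y_a,y_b),$$

where the last product is empty for $j=\bot$.

Fix $j$, and treat $(y_b,c_b)$ as one variable with $O(M)$ values. The interaction graph is a path along a regular $M$-gon together with parallel chords. It is outerplanar, so it has treewidth at most 2. Variable elimination gives a polynomial size monotone circuit for each $j$, and we add these circuits.

**The lower bound.** Give the $x$'s and $y$'s uniform priors, and observe $o_{ab}=e_{ab}=1$. Choose distinct primes $p_{ab}$ and $p'_{ab}$, writing $p'_{ba}=p'_{ab}$. For a small enough $\eta>0$, let the two observations have probabilities $\eta\,p_{ab}^{\,x_{ab}y_b}$ and $\eta\,(p'_{ab})^{K_{a+b}y_ay_b}$. The joint probability is then proportional to

$$\Psi=\prod_{a<b}p_{ab}^{\,x_{ab}y_b}\,(p'_{ab})^{K_{a+b}y_ay_b}.$$

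Let $t=\lfloor M/6\rfloor$. *Block* $b$ consists of $y_b$ and column $b$. We walk down a search graph for $\Psi$, building a partial assignment $\rho$. A player is *defeated* once it has lost a game in $\rho$. Decisions are answered as follows.

- For $y_b$, toss a fair coin.
- For a game $x_{ab}$ between undefeated players, toss a coin if none has yet been tossed in block $b$. Otherwise let $b$ lose.
- For any other game, let an already defeated player lose.

We stop once coins have been tossed in $t$ blocks. Throughout, at most $t$ of the $y$'s are assigned and at most $2t$ players are defeated.

If $y_a$ and $y_b$ are free and player $a+b$ is undefeated, then no factorization of $\Psi|_\rho$ over disjoint scopes separates them. This is because some completion of the games has $K_{a+b}=1$. Any two free $y$'s are related in this way to a common third, since $M-t-2-4t>0$. So at a product node one child contains all the free $y$'s, and the walk moves to that child. In particular, the walk does not reach a leaf before it stops.

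Suppose the walk stops at a node $u$. The scope of $u$ tells us which $y$'s are free. For a free $y_b$, the function at $u$ determines the ratio

$$\frac{\Psi|_\rho(y_b=1)}{\Psi|_\rho(y_b=0)}=\Big(\prod_{a<b}p_{ab}^{\,x_{ab}}\prod_{a\ne b}(p'_{ab})^{K_{a+b}y_a}\Big)\Big|_\rho$$

as a function of the other free variables. By unique factorization, an assigned game $x_{ab}$ in this column equals 1 exactly when $p_{ab}$ always divides the ratio. An assigned $y_a$ equals 1 exactly when $p'_{ab}$ sometimes divides the ratio for some free $y_b$. Here we use the existence of a free $y_b$ with $a+b$ undefeated.

Thus $u$ prescribes a value for each $y_b$ outside its scope, and for each game in a column whose $y_b$ is inside its scope. Any walk that stops at $u$ agrees with this prescription. In each of its $t$ blocks, such a walk tosses a coin on a prescribed variable: on $y_b$ if that is assigned, and on a game otherwise. Hence the walk stops at $u$ with probability at most $2^{-t}$, and there are at least $2^t$ nodes. ∎

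On these networks Context-BT runs in time $2^{N^{o(1)}}$, while every search over variables needs $2^{\Omega(N^{1/3})}$. Padding with independent variables locates the boundary between the two kinds of search.

COROLLARY 4 *If $d=N^{o(1)}$, then branching on variables solves in time $2^{N^{o(1)}}$ every family of networks with monotone circuits of size $2^{N^{o(1)}}$. For every fixed $\epsilon>0$, this fails for some family with $d\le N^\epsilon$.*

## 5 Conclusions

At the scale of $2^{N^{o(1)}}$, the CSI expressed by tree CPTs is exploitable by some monotone circuit exactly when it is exploitable by backtracking. A simple lookahead rule finds the ordering, and no cache is needed. Dynamic variable ordering suffices for short contexts, while long contexts require branching on the contexts themselves. In the other direction, a lower bound of $2^{N^{\Omega(1)}}$ for this one search procedure yields a bound of the same form for all monotone circuits for the same networks.

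Our benchmark treats the leaf parameters as independent unknowns. It does not cover methods that gain from zeros, from equal values at different leaves, from normalization, or from subtraction. The lookahead is also too expensive to use as it stands. The main question left open is whether the loss in Theorem 1 can be made quasipolynomial, as it is in Theorem 2, perhaps by restoring Value Elimination's cache.
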